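# Uniformly near-optimal strategies in Markov renewal games with instantaneous actions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study finite two-person zero-sum Markov renewal games in which some moves are instantaneous. Cycles of such moves are allowed. Each instantaneous move is given a time $\varepsilon>0$ and an income of order $\varepsilon$, and the interest rate is $s$. The players observe states and actions, but not the clock. We ask whether, for every $\delta>0$, each player has one strategy that is $\delta$-optimal for the normalized discounted income at all small $(s,\varepsilon)$ with $s^\beta\le\varepsilon\le s^\alpha$, where $0<\alpha<\beta\le\infty$.

Every game has a finite set of rational *critical exponents*. Such strategies exist if $[\alpha,\beta]$ contains no critical exponent, and they do not exist if $(\alpha,\beta)$ contains one. Every finite set of positive rationals occurs, and the condition $\alpha>0$ cannot be dropped. The existence result is a version of the Mertens–Neyman theorem with several clocks. It extends locally to any number of small action times, outside finitely many hyperplanes of exponents.

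KEY WORDS & PHRASES: *Markov renewal games, instantaneous actions, uniform value, several time scales, semi-algebraic functions.*

## 1. INTRODUCTION

BLACKWELL [5] proved that a finite Markov decision problem has one policy which is optimal for all small interest rates. DENARDO [8] developed the corresponding theory for Markov renewal programs. WEEDA [15] pointed out that actions of zero duration are an idealization. He gave them a small time $\varepsilon$ and selected policies that tolerate this "hesitation" by means of an expansion in $s$ and $\varepsilon$, assuming that no policy can stop the clock. For zero-sum games the counterpart of Blackwell's theorem is due to MERTENS and NEYMAN [12]: for each $\delta>0$ both players have strategies that are $\delta$-optimal for all small interest rates. One cannot take $\delta=0$ (BLACKWELL and FERGUSON [6]).

Small action times lead to several discount rates that vanish at different speeds. GIMBERT and ZIELONKA [9, 10] treated decision problems and games with perfect information in which these rates are multiples of powers of one parameter. There the limit value depends on the exponents only through their order, and stationary strategies remain optimal as the parameter vanishes. For simultaneous moves, iterated limits of the value were studied by DE ALFARO, HENZINGER and MAJUMDAR [2] and by ASADI et al. [3]. Other valuations of the payoff stream are considered by ZILIOTTO [16] and NEYMAN [13]. We know of no earlier result on strategies that are nearly optimal jointly in the interest rate and the action time when the players move simultaneously.

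This paper takes up Weeda's question for such games, without excluding cycles of instantaneous moves. A repeated form of the hide-or-run game of [1] shows what is new. Player 1 chooses a row, and player 2 a column.

| | wait | throw |
|---|---|---|
| **hide** | time $\varepsilon$, income 0 | time 1, income 1 |
| **run** | time 1, income 1 | no income from now on |

For small $s$ and $\varepsilon$, the value multiplied by $s$ is close to
$$\frac{\sqrt s}{\sqrt s+\sqrt\varepsilon}.$$
Along $\varepsilon=s^\gamma$ it tends to 0 if $\gamma<1$ and to 1 if $\gamma>1$. It will turn out that player 1 has one nearly optimal strategy for all small $s$ and all $\varepsilon\le s^{1.01}$. He has no such strategy for the single line $\varepsilon=s$, although the value converges along that line.

We show that this picture is general. Section 3 proves that the limit value changes at only finitely many exponents, which we call critical. Section 4 constructs strategies that serve a whole sector between critical exponents (theorem 4.3). They keep one Mertens–Neyman account for each clock. Section 5 shows that such strategies never exist across a critical exponent (theorem 5.1). Section 6 contains examples.

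Our criterion is $\delta$-optimality for the normalized income, so the higher order terms of [15] are not considered. We also exclude the lump sums on instantaneous moves that [15] permits, since a cycle could collect them infinitely often in zero time.

## 2. THE MODEL AND SOME PRELIMINARIES

There is a finite set of states $J$. In state $i$ players 1 and 2 simultaneously choose actions $k$ and $l$ from finite sets, and the next state is $j$ with probability $P^{kl}_{ij}$. We call $e=(i,k,l,j)$ a *move*. A *play* is a sequence of moves $e_0,e_1,\dots$, where $e_n$ leads from $i_n$ to $i_{n+1}$. A *strategy* chooses a mixed action as a function of the initial state and the previous moves only. Player 2 pays the income to player 1.

**2.1. ASSUMPTION.** Given the play, the pairs (duration, income) of different stages are independent, with laws depending only on the move. There are two kinds of moves.

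(i) An *ordinary* move $e$ has a duration $t_e$ with mean $0<m_e<\infty$. Its expected income $g_e(s)$, discounted to the start of the move, has a finite limit $g_e(0)$ as $s\downarrow0$. Its *rate* is $r_e=g_e(0)/m_e$.

(ii) An *instantaneous* move $e$ has duration $t_e=\varepsilon$ and ends with an income $G_e(\varepsilon)$, where $G_e(0)=0$ and the rate $r_e=G_e'(0)$ exists. We put $m_e=1$ and $g_e=e^{-s\varepsilon}G_e(\varepsilon)$.

The unit of time is chosen so that $m_e\le1$ for all $e$. The *payoff* is $s$ times the expected discounted income. A strategy is *$\delta$-optimal* at $(s,\varepsilon)$ if it guarantees the value up to $\delta$ from every initial state.

**2.2. DEFINITION.** The game is *uniformly solvable* on $\Sigma\subset(0,1]^2$ if for each $\delta>0$ there are $t>0$ and a strategy for each player which is $\delta$-optimal at every $(s,\varepsilon)\in\Sigma$ with $s,\varepsilon\le t$. For $0<\alpha<\beta\le\infty$ we define the *sector*
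$$\Sigma[\alpha,\beta]=\{(s,\varepsilon)\in(0,1]^2:\ s^\beta\le\varepsilon\le s^\alpha\},$$
where the lower bound is omitted if $\beta=\infty$.

We shall work with stopping games. Let $\mu_e\in(0,1]$ and real numbers $r_e$ be given. After move $e$ a coin, unseen by the players, signals a stop with probability $\mu_e$. The play formally continues. Let $\nu$ be the number of moves up to and including the first stop, and put
$$U(\mu,r)=E[r_{e_{\nu-1}}\mid\text{play}]=\sum_{n\ge0}r_{e_n}\mu_{e_n}\prod_{t<n}(1-\mu_{e_t}).$$

**2.3. THEOREM** (SHAPLEY [14]). *The game with payoff $E\,U(\mu,r)$ has a value $v$, which is the unique solution of*
$$v_i=\operatorname{val}_{k,l}\sum_jP^{kl}_{ij}\,[\mu_er_e+(1-\mu_e)v_j],\qquad i\in J.\tag{2.1}$$
*Optimal mixed actions in these matrix games form optimal stationary strategies.*

All norms are maximum norms.

**2.4. LEMMA.** *If $0\le r_e\le1$ and $(1+\rho)^{-1}\le\mu'_e/\mu_e\le1+\rho$ for all $e$, then on every play*
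$$|U(\mu,r)-U(\mu',r')|\le\rho+\|r-r'\|.$$

PROOF. Generate both sequences of coins from the same uniform random variables. At the first stage where either signals a stop, both do so with conditional probability at least $1/(1+\rho)$. $\square$

Given the play, the payoff of the Markov renewal game is $U(\tilde\mu,\tilde r)$ with $\tilde\mu_e=1-Ee^{-st_e}$ and $\tilde r_e=sg_e/\tilde\mu_e$. As $(s,\varepsilon)\to0$ we have $\tilde r_e\to r_e$. Also $\tilde\mu_e\sim sm_e$ for ordinary moves and $\tilde\mu_e\sim s\varepsilon$ for instantaneous moves. An affine change of the rates changes $U$ in the same way, so we assume $0\le r_e\le1$.

More generally, let each move belong to a class $\chi(e)\in\{1,\dots,d\}$. For $\lambda\in(0,1]^d$ we write $U_\lambda$ and $v(\lambda)$ for the payoff function and the value of the stopping game with rates $r_e$ and
$$\mu_e=m_e\lambda_{\chi(e)}.$$
In our model $d=2$, with the ordinary moves in class 1, and we put $V(s,\varepsilon)=v(s,s\varepsilon)$. By lemma 2.4,
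$$\sup_{\text{plays}}|U(\tilde\mu,\tilde r)-U_{(s,s\varepsilon)}|\to0\quad\text{as }(s,\varepsilon)\to0.\tag{2.2}$$
Limits of the value at the origin, and uniform solvability, are therefore the same for both payoffs. From now on we use $U_\lambda$.

The use of real algebraic geometry for stochastic games goes back to BEWLEY and KOHLBERG [4]. We need three standard facts (see [7]).

(a) Sets defined by first-order formulas from semi-algebraic sets are semi-algebraic. By (2.1), $v$ and $V$ are therefore semi-algebraic.

(b) A bounded semi-algebraic function of $t>0$ has a limit as $t\downarrow0$, and it differs from this limit by $O(t^\eta)$ for some $\eta>0$.

(c) A real semi-algebraic function $f$ satisfies $F(x,f(x))=0$ for some non-zero polynomial $F$.

**2.5. LEMMA.** (i) *A semi-algebraic function on a bounded set which extends continuously to the closure is Hölder continuous.*

(ii) *The function $v$ is continuous on $(0,1]^d$. For $d=2$, both $v$ and $V$ extend continuously to $[0,1]^2\setminus\{0\}$.*

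PROOF. (i) The modulus of continuity is bounded and semi-algebraic, and tends to 0. Apply (b).

(ii) Continuity follows from lemma 2.4. For $d=2$, fix one variable at a positive value. By (b) there is a limit as the other variable tends to 0. By lemma 2.4 the function is continuous in the fixed variable, uniformly in the other one. This gives the extension. $\square$

## 3. THE LIMITS OF $V(s,\varepsilon)$ AT THE ORIGIN

We use domination by a single monomial. Such domination is used for iterated limits in [3].

**3.1. LEMMA.** *Let $f$ be bounded and continuous on $(0,1]^d$ and satisfy*
$$\sum_{h\in H}x^hF_h(f(x))=0,$$
*where $H$ is a finite non-empty set of multi-indices and the $F_h$ are non-zero polynomials. Let $\Sigma_1\supset\Sigma_2\supset\cdots$ be non-empty connected sets. Suppose that for some $h\in H$ we have $\sup_{\Sigma_n}x^{h'}/x^h\to0$ for all other $h'\in H$. Then $\sup_{\Sigma_n}|f-w|\to0$ for some number $w$.*

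PROOF. Dividing by $x^h$ gives $\sup_{\Sigma_n}|F_h(f)|\to0$. The sets $f(\Sigma_n)$ are thus nested intervals, which eventually lie in any neighborhood of the finite zero set of $F_h$. $\square$

**3.2. LEMMA.** *There are rationals $0=\alpha_0<\alpha_1<\dots<\alpha_k$ and vectors $w^0,\dots,w^k$ with the following property. For $0\le h\le k$ put*
$$x=\varepsilon/s^{\alpha_h},\qquad y=s^{\alpha_{h+1}}/\varepsilon\ \text{ if }h<k,\qquad y=s\ \text{ if }h=k.$$
*Then $V(s,\varepsilon)\to w^h$ as $(x,y)\to0$.*

PROOF. By (c), each component of $V$ satisfies an equation as in lemma 3.1. Let $\alpha_1,\dots,\alpha_k$ be the numbers $\gamma>0$ for which two distinct monomials of one of these equations coincide on the curve $\varepsilon=s^\gamma$. They are rational and finite in number.

Fix $h$. The map $(s,\varepsilon)\mapsto(x,y)$ is a homeomorphism of the open positive quadrant, and $x,y<1$ implies $s,\varepsilon<1$. The quotient of two distinct monomials of one equation has the form $x^ay^b$ with $(a,b)\ne(0,0)$. If $ab<0$, it equals 1 on a curve $\varepsilon=s^\gamma$ with $\gamma>\alpha_h$ and, if $h<k$, $\gamma<\alpha_{h+1}$. This is excluded.

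Hence each quotient tends to 0 or to $\infty$ as $(x,y)\to0$, and one monomial of each equation dominates the others. Apply lemma 3.1 to the sets $\{0<x,y<1/n\}$. $\square$

It follows that
$$w(\gamma,c)=\lim_{s\downarrow0}V(s,cs^\gamma)$$
exists for all $\gamma,c>0$. For $\gamma\in\{\alpha_1,\dots,\alpha_k\}$ this is (b). For other $\gamma$ the limit is one of the $w^h$ and does not depend on $c$.

**3.3. DEFINITION.** An exponent $\gamma\in(0,\infty)$ is *critical* if the vector $w(\gamma,c)$ is not constant in $c$.

**3.4. THEOREM.** *The critical exponents are rational and finite in number. If $0<\alpha<\beta\le\infty$ and $[\alpha,\beta]$ contains none of them, then $V$ has a limit as $s\to0$ in $\Sigma[\alpha,\beta]$. There is no critical exponent at all if and only if $V$ has a limit as $(s,\varepsilon)\to0$.*

PROOF. Only $\alpha_1,\dots,\alpha_k$ can be critical. By lemma 3.2, $w(\alpha_h,c)$ tends to $w^h$ as $c\to0$ and to $w^{h-1}$ as $c\to\infty$. So if $\alpha_h$ is not critical, then
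$$w^{h-1}=w(\alpha_h,c)=w^h\quad\text{for all }c.\tag{3.1}$$

Take a sequence in the sector with $s\to0$. Pass to a subsequence along which every $\varepsilon/s^{\alpha_h}$ converges in $[0,\infty]$. If one of these limits is some $c\in(0,\infty)$, then $\alpha_h\in[\alpha,\beta]$, and $V\to w(\alpha_h,c)$ by lemma 2.4. Otherwise lemma 3.2 gives $V\to w^h$ for an $h$ such that $[\alpha_h,\alpha_{h+1}]$ meets $[\alpha,\beta]$, where $\alpha_{k+1}=\infty$. By (3.1) all these vectors are equal.

If no exponent is critical, the same argument applies to every sequence $(s,\varepsilon)\to0$. The converse is immediate. $\square$

## 4. THE CONSTRUCTION OF UNIFORMLY $\delta$-OPTIMAL STRATEGIES

In [12] a player keeps an account of his surplus income and plays optimally for a fictitious interest rate, which decreases as the account grows. Here the exchange rate $\varepsilon$ between the two kinds of income is unknown, so we keep one account for each class. The fictitious rates must stay in a region where $v$ is regular. We achieve this by placing a rising floor under each account, driven by all the clocks together.

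The potential function below comes from [12]. Counters that move in geometric steps also occur in HANSEN, IBSEN-JENSEN and NEYMAN [11].

**4.1. DEFINITION.** A $d\times d$ matrix $a$ is *admissible* if $a_{pq}\ge0$, $a_{pp}=1$ and $a_{pq}a_{qu}\le a_{pu}$ for all $p,q,u$. For $0\le\rho<1$ we put
$$\Lambda_\rho=\{\lambda\in(0,1]^d:\ \lambda_p\le\lambda_q^{(1-\rho)a_{pq}}\text{ for all }p,q\}.$$

We have $\Lambda_0\subset\Lambda_\rho$. The points with $\lambda_p=\min_qt^{a_{pq}}$ lie in $\Lambda_0$ and tend to the origin as $t\downarrow0$.

**4.2. THEOREM.** *Let $a$ be admissible, $0<\rho,\eta<1$ and $C>0$. Suppose that*
$$\|v(\lambda)-v(\lambda')\|\le C\|\lambda-\lambda'\|^\eta\qquad\text{for }\lambda,\lambda'\in\Lambda_\rho.\tag{4.1}$$
*Then for each $\delta>0$ each player has a strategy which is $\delta$-optimal for all $\lambda\in\Lambda_0$ with $\|\lambda\|\le\lambda^*$. Here $\lambda^*>0$ depends only on $d,a,\rho,\eta,C$ and $\delta$.*

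PROOF. By symmetry we consider player 1. We take $\delta\le1/20$ and construct a $15\delta$-optimal strategy. By (4.1) there is a vector $w$ with $\|v(\lambda)-w\|\le C\|\lambda\|^\eta$ on $\Lambda_\rho$. Put
$$\kappa=\tfrac13\min(\rho,\eta),\qquad \bar a=\max_{p,q}a_{pq}.$$
The constant $M$ below is chosen large in terms of $d,a,\rho,\eta,C,\delta$ only.

*Step 1. The strategy.* For each class $p$ define
$$T_p(n)=\sum_{t<n,\ \chi(e_t)=p}m_{e_t},\qquad B_p(n)=\max_q\,(M+T_q(n))^{a_{pq}}.$$
Both are non-decreasing in $n$. Admissibility gives
$$B_p\ge M+T_p,\qquad B_p\ge B_q^{a_{pq}}.\tag{4.2}$$
The surplus at stage $n$ is
$$x_n=m_{e_n}(r_{e_n}-w_{i_{n+1}}+11\delta),$$
so that $|x_n|\le2m_{e_n}$. The *accounts* are defined by $S_p(0)=B_p(0)^{1-\kappa}$ and
$$S_p(n+1)=\max\{B_p(n+1)^{1-\kappa},\ S_p(n)+x_n1_{\{\chi(e_n)=p\}}\}.$$
We write
$$\Delta S_p(n)=S_p(n+1)-S_p(n)=x_n1_{\{\chi(e_n)=p\}}+y_p(n),$$
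where $y_p(n)\ge0$ is the subsidy supplied by the floor.

Each account has a delayed copy $A_p$, with $A_p(0)=S_p(0)$. If $|S_p(n+1)-A_p(n)|\ge\delta A_p(n)$, the copy is *reset* to $A_p(n+1)=S_p(n+1)$. Otherwise it is unchanged. Put
$$\theta_p(n)=A_p(n)^{-1-\kappa}.$$
At stage $n$ player 1 uses an optimal mixed action in the matrix game (2.1) for state $i_n$ and parameter $\theta(n)$. Fix an initial state and any strategy of player 2.

*Step 2. The parameter stays in $\Lambda_\rho$.* We have $S_p\ge M^{1-\kappa}$ and $|x_n|\le2$, and in one stage a floor grows by a factor of at most $(1+1/M)^{\bar a}$. So $|\Delta S_p(n)|\le\frac\delta2S_p(n)$ for large $M$. Consequently
$$|S_p(n)-A_p(n)|<\delta A_p(n),\qquad|S_p(n+1)-A_p(n)|\le2\delta A_p(n).\tag{4.3}$$
By induction, $B_p^{1-\kappa}\le S_p\le B_p^{1-\kappa}+2T_p\le3B_p$. For large $M$ this gives $B_p^{1-2\kappa}\le A_p\le B_p^{1+\kappa}$. With (4.2) we obtain
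$$A_p\ge A_q^{a_{pq}(1-2\kappa)/(1+\kappa)}\ge A_q^{(1-\rho)a_{pq}}.$$
Thus $\theta(n)\in\Lambda_\rho$. For large $M$ we also have $\|v(\theta(n))-w\|\le\delta$ for all $n$.

*Step 3. Two estimates valid on every play.* Define
$$W_n=\sum_{t<n}\sum_p\theta_p(t)|\Delta S_p(t)|,\qquad Z_n=\sum_{t<n}\sum_p\theta_p(t)y_p(t),\qquad N_n=\sum_{t<n}m_{e_t}\theta_{\chi(e_t)}(t).$$
Then $W_n\le2N_n+Z_n$. Since $\delta\le1/20$ and $\kappa\le1/3$,
$$|\xi^{-1-\kappa}-A^{-1-\kappa}|\le4\delta A^{-1-\kappa}\qquad\text{if }|\xi-A|\le2\delta A.\tag{4.4}$$
Let $\phi(S)=S^{-\kappa}/\kappa$. The mean value theorem, (4.3) and (4.4) give
$$\theta_p(t)\Delta S_p(t)\le\phi(S_p(t))-\phi(S_p(t+1))+4\delta\,\theta_p(t)|\Delta S_p(t)|.$$
For large $M$ we have $\sum_p\phi(S_p(0))\le\delta$. Summation yields
$$\sum_{t<n}\sum_p\theta_p(t)\Delta S_p(t)\le\delta+4\delta W_n.\tag{4.5}$$

Next consider a reset of a copy whose old value is $A$. By (4.3) and (4.4) it changes $\theta_p$ by at most $1/A$. By (4.1), the change of $v(\theta)$ at one stage is therefore at most the sum of $CA^{-\eta}$ over the copies that are reset.

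While that copy had the value $A$, its account moved by at least $\delta A$. This contributed at least $\delta A^{-\kappa}$ to $W$, and different resets use different terms of $W$. Since $A\ge M^{1-\kappa}$ and $\kappa<\eta$, we have $CA^{-\eta}\le\delta^2A^{-\kappa}$ for large $M$. Hence
$$\sum_{t<n}\|v(\theta(t+1))-v(\theta(t))\|\le\delta W_n.\tag{4.6}$$

*Step 4. A submartingale.* Write $v^t=v(\theta(t))$. By (2.1) and the choice of the mixed actions,
$$X_n=\sum_{t<n}\Big[v^t_{i_{t+1}}-v^t_{i_t}+m_{e_t}\theta_{\chi(e_t)}(t)\,(r_{e_t}-v^t_{i_{t+1}})\Big]$$
is a submartingale with $X_0=0$. By (4.6), the differences $v^t_{i_{t+1}}-v^t_{i_t}$ add up to at most
$$w_{i_n}-w_{i_0}+2\delta+\delta W_n.$$
By the definition of $x_t$ and (4.5), the remaining terms add up to at most
$$\sum_{t<n}\theta_{\chi(e_t)}(t)x_t-10\delta N_n\le\delta+4\delta W_n-Z_n-10\delta N_n.$$
Using $5\delta W_n\le10\delta N_n+\frac14Z_n$ we find
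$$X_n\le w_{i_n}-w_{i_0}+3\delta-\tfrac34Z_n.\tag{4.7}$$
Since $EX_n\ge0$, the increasing limit $Z=\lim Z_n$ satisfies $EZ\le2$.

Let $\nu$ be the stopping index belonging to any $\lambda$. The process $X_n$ remains a submartingale when the past coins are added to the history. Optional stopping at $\min(\nu,n)$ in (4.7), followed by bounded convergence, gives
$$Ew_{i_\nu}\ge w_{i_0}-3\delta.\tag{4.8}$$

*Step 5. The subsidies are negligible.* If $t<n$ and $y_p(t)>0$, then $S_p(t+1)=B_p(t+1)^{1-\kappa}$. By (4.3) this implies $1/\theta_p(t)\le2B_p(n)^{1-\kappa^2}$. Since $S_p(n)\ge S_p(0)$,
$$\sum_{t<n,\ \chi(e_t)=p}x_t\ \ge\ -\sum_{t<n}y_p(t)\ \ge\ -2Z\,B_p(n)^{1-\kappa^2}.\tag{4.9}$$

Now take $\lambda\in\Lambda_0$ with $\|\lambda\|\le1/M$, and put $H_n=\sum_q\lambda_qT_q(n)$. Then $M+T_q(n)\le(1+H_n)/\lambda_q$. The definition of $\Lambda_0$ gives $B_p(n)\le(1+H_n)^{\bar a}/\lambda_p$. Multiplying (4.9) by $\lambda_p$ and summing over $p$, we get
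$$\sum_{t<n}\lambda_{\chi(e_t)}x_t\ge-2dZ\,\|\lambda\|^{\kappa^2}(1+H_n)^{\bar a}.\tag{4.10}$$

Given the play, $P(\nu>n)\le e^{-H_n}$, and the increments of $H_n$ are at most 1. So $P(H_\nu>u+1\mid\text{play})\le e^{-u}$ for $u\ge0$, and
$$E[(1+H_\nu)^{\bar a}\mid\text{play}]\le C'=\int_0^\infty(2+u)^{\bar a}e^{-u}\,du.$$
Finally, $P(\nu=t+1\mid\text{play})=m_{e_t}\lambda_{\chi(e_t)}P(\nu>t\mid\text{play})$. Therefore
$$U_\lambda-E[w_{i_\nu}\mid\text{play}]+11\delta=\sum_tP(\nu>t\mid\text{play})\,\lambda_{\chi(e_t)}x_t=E\Big[\sum_{t<\nu}\lambda_{\chi(e_t)}x_t\ \Big|\ \text{play}\Big],$$
where the series converges absolutely. As $Z$ is a function of the play, (4.8) and (4.10) yield
$$EU_\lambda\ge w_{i_0}-14\delta-4dC'\|\lambda\|^{\kappa^2}.$$
It remains to choose $\lambda^*\le1/M$ with $4dC'(\lambda^*)^{\kappa^2}+C(\lambda^*)^\eta\le\delta$. $\square$

**4.3. THEOREM.** *Let assumption 2.1 hold and let $0<\alpha<\beta\le\infty$. If $[\alpha,\beta]$ contains no critical exponent, then the game is uniformly solvable on $\Sigma[\alpha,\beta]$.*

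PROOF. The critical set is finite, so after enlarging the interval we may assume that $\alpha$ is rational and that $\beta$ is rational or infinite. Put
$$a_{11}=a_{22}=1,\qquad a_{21}=1+\alpha,\qquad a_{12}=1/(1+\beta).$$
This matrix is admissible, and $\lambda=(s,s\varepsilon)$ identifies $\Lambda_0$ with $\Sigma[\alpha,\beta]$.

For small rational $\rho>0$, the set $\Lambda_\rho$ is semi-algebraic and corresponds to a slightly wider sector, again without critical exponents. By theorem 3.4 and lemma 2.5(ii), $v$ extends continuously to the closure of $\Lambda_\rho$. Lemma 2.5(i) gives (4.1), and theorem 4.2 applies. $\square$

If there are no instantaneous moves, no exponent is critical, and we recover the discounted form of the theorem of [12].

The sectors leave out action times that vanish more slowly than every power of $s$. Theorem 6.2 shows that this is unavoidable. They can be included when the players are told $\varepsilon$.

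**4.4. COROLLARY.** *Suppose that there is no critical exponent. For each $\delta>0$ there is a $t>0$ such that, for every $\varepsilon\le t$, each player has a strategy depending on $\varepsilon$ which is $\delta$-optimal for all $s\le t$.*

PROOF. By theorem 3.4 and lemma 2.5, $V$ is Hölder continuous on $(0,1]^2$. For fixed $\varepsilon$, put all moves in one class and take $m_e=\varepsilon$ for the instantaneous ones. Then (4.1) holds with $d=1$ and constants independent of $\varepsilon$. So $\lambda^*$ is independent of $\varepsilon$ as well. $\square$

Now let the instantaneous moves be divided into classes $2,\dots,d$ with times $\varepsilon_2,\dots,\varepsilon_d$. Definition 2.2 and (2.2) carry over with $\lambda=(s,s\varepsilon_2,\dots,s\varepsilon_d)$.

**4.5. THEOREM.** *There are finitely many rational affine hyperplanes such that every $(\gamma_2,\dots,\gamma_d)\in(0,\infty)^{d-1}$ outside them has a neighborhood $\mathcal N$ for which the game is uniformly solvable on*
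$$\{(s,\varepsilon_2,\dots,\varepsilon_d):\ (\log\varepsilon_p/\log s)_{p\ge2}\in\mathcal N\}.$$

PROOF. Put $b=(1,1+\gamma_2,\dots,1+\gamma_d)$. Take equations as in lemma 3.1 for the components of $v$. Exclude the hyperplanes $\langle h-h',b\rangle=0$, where $h,h'$ are distinct multi-indices of one equation.

Choose a small rational $\rho>0$ and then a rational vector $b'$ sufficiently close to $b$. The matrix with $a_{pp}=1$ and $a_{pq}=(1-\rho)b'_p/b'_q$ for $p\ne q$ is admissible. In the coordinates $-\log\lambda_p$, the set $\Lambda_0$ is a convex cone with $b$ in its interior. The convex cone $\Lambda_\rho$ shrinks to the ray through $b$ as $\rho\to0$ and $b'\to b$.

We can thus arrange that one monomial of each equation dominates as $\lambda\to0$ in $\Lambda_\rho$. By lemma 3.1, $v$ has a limit there. The origin is the only point of the closure of $\Lambda_\rho$ with a zero coordinate. So lemma 2.5 gives (4.1), and theorem 4.2 applies. $\square$

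## 5. THE OBSTRUCTION AT A CRITICAL EXPONENT

We return to one action time. The idea is that a strategy which serves a whole curve must earn the limit value without using it up. It can then be repeated, which produces the same payoff at a smaller interest rate and the same $\varepsilon$.

**5.1. THEOREM.** *Let assumption 2.1 hold and let $\gamma,c>0$.*

(i) *Suppose that for each $\delta>0$ player 1 has a strategy which is $\delta$-optimal at $(s,cs^\gamma)$ for all small $s$. Then $w(\gamma,c')\ge w(\gamma,c)$ for all $c'\ge c$. For player 2 the inequality is reversed.*

(ii) *If $\gamma$ is critical, then for all sufficiently small $c$ the game is not uniformly solvable on the curve $\varepsilon=cs^\gamma$. In particular, it is not uniformly solvable on any $\Sigma[\alpha,\beta]$ with $\alpha<\gamma<\beta$.*

PROOF. (i) Put $w=w(\gamma,c)$ and $\lambda(s)=(s,cs^{1+\gamma})$. Given $\delta>0$, there are a strategy $\sigma$ and an $s_0>0$ such that, for every initial state $i$, every strategy $\tau$ of player 2 and all $s\le s_0$,
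$$E_{i,\sigma,\tau}U_{\lambda(s)}\ge w_i-\delta.\tag{5.1}$$
Fix $s\le s_0$, and let $\mu$ and $\nu$ belong to $\lambda(s)$. We claim that also
$$E_{i,\sigma,\tau}\,w_{i_\nu}\ge w_i-\delta.\tag{5.2}$$

Let player 2 toss the coins for $\nu$ privately. He follows $\tau$ for $\min(\nu,n)$ moves and then plays optimally for $\lambda(s')$. By Kuhn's theorem this is equivalent to a strategy. For small $s'$, inequality (5.1) at $s'$ gives
$$w_i-\delta\le ns'+E_{i,\sigma,\tau}\,v(\lambda(s'))_{i_{\min(\nu,n)}}.$$
Letting $s'\to0$ and then $n\to\infty$ proves (5.2).

Take $K\ge1$ and put $v'=v(\lambda(s)/K)$. For a move $e$ leading to $j$, define
$$r'_e=\tfrac1Kr_e+\big(1-\tfrac1K\big)v'_j.$$
Then
$$\mu_er'_e+(1-\mu_e)v'_j=\tfrac{\mu_e}Kr_e+\big(1-\tfrac{\mu_e}K\big)v'_j.$$
By theorem 2.3, $v'$ is therefore the value of the stopping game $(\mu,r')$.

Put $D=\max_j(w_j-v'_j)$. If player 1 uses $\sigma$ in that game, (5.1) and (5.2) show that
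$$v'_i\ge\tfrac1K(w_i-\delta)+\big(1-\tfrac1K\big)(w_i-\delta-D)\qquad\text{for all }i.$$
Hence $D\le\delta+(1-1/K)D$, that is, $D\le K\delta$.

The point $\lambda(s)/K$ lies on the curve with constant $cK^\gamma$. Letting $s\to0$ and then $\delta\to0$ gives $w(\gamma,cK^\gamma)\ge w$. The case of player 2 is symmetric.

(ii) By (i), uniform solvability on the curve makes $w(\gamma,\cdot)$ constant on $[c,\infty)$. For critical $\gamma$ this fails when $c$ is small enough. If $\alpha<\gamma<\beta$, the curve lies in $\Sigma[\alpha,\beta]$ for small $s$. $\square$

## 6. EXAMPLES

First consider the game of section 1. After subtracting $V$ from all entries, (2.1) becomes
$$\operatorname{val}\begin{bmatrix}-s\varepsilon V&s(1-V)\\ s(1-V)&-V\end{bmatrix}=0.$$
Hence $\varepsilon V^2=s(1-V)^2$, and $V=\sqrt s/(\sqrt s+\sqrt\varepsilon)$. The only critical exponent is 1, so theorem 4.3 applies to $\Sigma[1.01,\infty]$. The function $w(1,c)=1/(1+\sqrt c)$ is strictly decreasing. By theorem 5.1(i), player 1 lacks uniformly near-optimal strategies on every line $\varepsilon=cs$.

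In the next two constructions every ordinary move has duration 1, and the moves in absorbing states are ordinary.

**6.1. THEOREM.** *Every finite set of positive rationals is the set of critical exponents of some game.*

PROOF. The critical set of a disjoint union of games is the union of their critical sets. So it suffices to realize $\{b/a\}$ for positive integers $a,b$.

Take states $(g,h)$ with $1\le g\le a$ and $1\le h\le b$, and an absorbing state $0$ with rate 0. The moves from $(g,h)$ are as follows.

- (hide, wait) is instantaneous and leads to $(g,1)$.
- (run, wait) is instantaneous and leads to $(g,h+1)$ if $h<b$. If $h=b$, it is ordinary and leads to $(g,1)$.
- (hide, throw) is ordinary and leads to $(1,1)$.
- (run, throw) is ordinary and leads to $(g+1,1)$, or to $0$ if $g=a$.

The ordinary moves in this list have rate 1, and the instantaneous ones have rate 0. Let $\varepsilon=cs^\gamma$ and $x=s^\xi$.

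Suppose that $\gamma>b/a$, and choose $1/a<\xi<\gamma/b$. Let player 1 always run with probability $x$. Any $b$ consecutive runs include an ordinary move, so a stretch of instantaneous moves has expected length at most $b/x^b$. On average at most $1/s$ stretches begin before the stop. Absorption before the first (hide, throw) has probability at most $x$. After each (hide, throw), absorption before the next one has probability at most $x^a$. In every non-absorbing state, therefore,
$$1-V\le b\varepsilon/x^b+x+x^a/s\to0.\tag{6.1}$$

Suppose that $\gamma<b/a$, and choose $\gamma/b<\xi<1/a$. Against an optimal stationary strategy of player 1, let player 2 throw exactly in the states where the probability of running is at least $x$. Absorption occurs once $a$ successive throws all meet a run, so the expected number of throws is at most $a/x^a$. Apart from the first $b$ stages, an ordinary (run, wait) is the last of $b$ consecutive moves (run, wait). Each of these has conditional probability less than $x$. Since $E\nu\le1/(s\varepsilon)$,
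$$V\le as/x^a+bs+x^b/\varepsilon\to0.$$

Thus no exponent other than $b/a$ is critical. By theorem 3.4, $b/a$ is critical. $\square$

**6.2. THEOREM.** *There is a game without critical exponents which is not uniformly solvable on $(0,1]^2$.*

PROOF. Take the preceding game with $a=2$, $b=1$, and call its non-absorbing states $A_1,A_2$. Let (hide, throw) lead from both of them to a new state $B$. Add an absorbing state $1$ with rate 1. The moves from $B$ are:

| | wait | throw |
|---|---|---|
| **hide** | instantaneous, rate 1, to $B$ | ordinary, rate 0, to $B$ |
| **run** | ordinary, rate 0, to $B$ | ordinary, rate 1, to $1$ |
| **leave** | ordinary, rate 1, to $A_1$ | ordinary, rate 1, to $A_1$ |

We first show that $V\to1$ in $A_1,A_2,B$ as $(s,\varepsilon)\to0$. In $A_1$ and $A_2$ let player 1 run with probability $x=\varepsilon^{3/4}$.

If $\varepsilon\le s^{3/4}$, he always leaves $B$. As in (6.1), he loses at most $\varepsilon^{1/4}+x+s^{1/8}$.

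If $\varepsilon>s^{3/4}$, he never leaves $B$, and runs there with probability $z=\sqrt{s\varepsilon}$. His loss outside $B$ is at most $\varepsilon^{1/4}+x$. Since $E\nu\le1/(s\varepsilon)$, a stop on (run, wait) in $B$ has probability at most $z/\varepsilon$. The expected number of throws in $B$ is at most $1/z$, so a stop on (hide, throw) in $B$ has probability at most $s/z$. Both bounds are below $s^{1/8}$. Hence $V\to1$, and no exponent is critical.

Now fix any strategy $\sigma$ of player 1, an $\varepsilon_0>0$ and a small $\rho>0$, and start in $A_1$. In $A_1$ and $A_2$ let player 2 throw exactly when $\sigma$ runs with probability at least $\rho$. In $B$ let him throw with probability $\rho2^{-k-1}$, where $k$ is the number of ordinary moves so far.

For each $k$ there is at most one run, so state $1$ is reached with probability at most $\rho$. Each departure from $A_1$ leads to $A_2$ with probability at least $\rho$, and each departure from $A_2$ leads to $0$ with probability at least $\rho$. By the conditional Borel–Cantelli lemma, the state is almost surely eventually constant. Let $\pi$ be the probability that the final state is $B$.

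Almost every play ending in $B$ has infinitely many ordinary moves, all but finitely many of rate 0. On such a play $\lim_{s\to0}\lim_{\varepsilon\to0}U_{(s,s\varepsilon)}=0$. Hence
$$\limsup_{s\to0}\ \limsup_{\varepsilon\to0}EU_{(s,s\varepsilon)}\le1-\pi.$$

On a play ending in $A_1$ or $A_2$, player 2 eventually always waits and the probability of running is eventually below $\rho$. By the strong law for martingale differences, the moves of rate 1 then almost surely have upper frequency at most $\rho$. For $\varepsilon=\varepsilon_0$ stage $n$ has weight at most $s(1-s\varepsilon_0)^n$, so $\limsup_{s\to0}U_{(s,s\varepsilon_0)}\le\rho/\varepsilon_0$ on these plays. Plays ending in $0$ contribute nothing in the limit. Hence
$$\limsup_{s\to0}EU_{(s,s\varepsilon_0)}\le\pi+\rho+\rho/\varepsilon_0.$$

The two bounds add up to $1+\rho+\rho/\varepsilon_0$, and $\rho$ is arbitrary. So no strategy guarantees more than $1/2$ throughout a square $(0,\varepsilon_0]^2$, although the value tends to 1. $\square$
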